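# Short-sighted exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker researches independent alternatives of high or low quality, one noisy binary signal at a time, before choosing one of them. Austen-Smith and Martinelli (2018) show that, two periods before a deadline, the optimal decision depends on beliefs about the third best alternative but on none below it. We ask how much is lost, with no deadline, if the decision maker learns the prior of an alternative, and can act on it, only once it has ranked among the $m$ best. For every signal precision and every $m$, there are problems in which no such plan, even with memory and randomization, guarantees appreciably more than the fraction $1/\sqrt5\approx0.447$ of the optimal payoff. The constant is exact in the limit. For fixed precision, the best guarantee over all numbers of alternatives, priors, research fees and discount factors converges to $1/\sqrt5$ as $m$ grows. If research takes time but carries no fee, it converges to one.

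## 1 Introduction

A firm holds a long list of prospects and will develop exactly one. It can test them one at a time, for a fee, and no test settles the matter. The firm works from the top of the list. It keeps its few most promising prospects under review, and a new one comes to its attention only when bad news has made room for it. How much can this practice cost?

Austen-Smith and Martinelli (2018), henceforth AM, provide a model in which to pose the question. Two benchmarks suggest that the cost should be small.

1. *Pandora's box.* Suppose prizes are zero or one, the fee is common, and inspection is conclusive and obligatory. Then the rule of Weitzman (1979) attends only to the most promising box.

2. *Short deadlines.* With noisy signals, AM show that the optimal decision depends on the two highest beliefs when one period remains, and on the three highest when two remain. The dependence on the third belief is their evidence against an index rule.

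With no deadline every belief may matter, but one might expect the top $m$ to be nearly enough when $m$ is large. We show that this fails in the worst case, and we determine by how much. Call a plan *$m$-sighted* if it uses only alternatives that have at some time ranked among the top $m$. Fix the precision of the signals. Let $\gamma_m$ be the fraction of the optimal payoff that such plans can guarantee, whatever the number of alternatives, the priors, the fee and the discount factor. Theorems 4.1 and 6.1 establish that

$$\gamma_m\le \frac1{\sqrt5}\quad\text{for every } m,\qquad\text{and}\qquad \lim_{m\to\infty}\gamma_m=\frac1{\sqrt5}.$$

Thus beliefs ranked below any fixed position can account for more than half of the optimal payoff. The fee is essential: without it, the guarantee tends to one (theorem 5.1).

The intuition comes from prospects that are barely worth testing. On these the firm roughly breaks even, so its profit is the fees it saves by not testing its final choice to a conclusion. Among $N$ prospects, one will collect about $\log N$ net good signals by luck, and choosing it saves fees in proportion to $\log N$. If the list is very long, however, a tiny margin per prospect adds up to much more, and the firm should not settle for a lucky streak.

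A firm that cannot see where the viable prospects end may hold a lucky one in reserve while it continues testing. But delay erodes the reserve, at a rate exponential in the length of its streak. After $n^a$ of $n$ possible tests, with $a>1/2$, the firm can either stop with a streak of $a\log n$ or continue with a reserve of $(1-a)\log n$. The resulting timing game has value $1/\sqrt5$.

The losses we measure are proportional. In the example, payoffs are large relative to the fee but small relative to the prize. The plan that attains the bound uses memory and randomization, and we do not determine $\gamma_m$ for any given $m$.

Failures of indexability in related problems are shown by Hay et al. (2012) and Doval (2018), and Ke and Villas-Boas (2019) study a continuous time problem with two alternatives and an outside option. These results, like AM's, concern exact optimality. A recent literature gives approximation guarantees for costly information acquisition (Scully and Doval, 2024; Chawla et al., 2024). In particular, Bowers et al. (2025) obtain one half of the optimum, in a general undiscounted model, with plans that never return to an alternative. These plans are given every alternative's description in advance. We allow returns and restrict that advance knowledge instead.

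Our example is closer in spirit to stopping with an unknown horizon (Hajiaghayi et al., 2007; Alijani et al., 2020). There, rejected offers are lost, and in general no constant fraction can be guaranteed. Here recall is unrestricted, and its cost arises from discounting. Gore and Kalyanakrishnan (2026) establish a different limit on local rules, for cumulative regret in bandits. Among our tools, lemma 3.2 is due to Whittle (1980) and Brown and Smith (2013). The idea of researching the leader until it crosses a threshold appears in Chandrasekaran and Karp (2014).

Section 2 describes the model and section 3 collects two tools. Section 4 presents the example. Section 5 identifies cases in which short sight is nearly harmless, and section 6 constructs a plan that attains the bound. Section 7 concludes. Auxiliary proofs are in the appendix.

## 2 The exploration problem

We use AM's model with no deadline. There are $n$ alternatives with independent qualities $\omega_x\in\{0,1\}$ and priors $p_x=\Pr(\omega_x=1)$, labeled so that $1\ge p_1\ge\dots\ge p_n\ge0$. In each period $t=0,1,\dots$ the decision maker (DM) either researches an alternative or chooses one. Researching $x$ costs $c\ge0$ and yields a binary signal that equals $\omega_x$ with probability $q\in(1/2,1)$. Signals are independent given the qualities. Choosing $x$ pays $\omega_x$ and ends the problem. Payoffs are discounted by $\delta\in(0,1)$.

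Let $U(\pi,p)$ be the expected payoff of plan $\pi$, and $V(p)$ the optimal payoff. We allow the DM to quit with payoff zero, which is never better than choosing. The period in which she stops is $T\le\infty$.

In each period, rank the alternatives by current belief, with ties broken in favor of lower labels. An alternative is *noticed* from the first period in which it ranks among the top $m$.

A plan is *$m$-sighted* if it researches and chooses only noticed alternatives, and its action depends only on their labels and priors, on past actions and signals, and on independent randomization. The plan may be tailored to $n,q,\delta,c$. The class includes every rule that acts on one of the top $m$ alternatives as a function of the top $m$ beliefs. For instance, applying AM's two-period solution afresh in every period gives a 3-sighted plan. Define

$$\gamma_m(n,\delta,c)=\sup_{\pi\ m\text{-sighted}}\ \inf_{p\ne0}\frac{U(\pi,p)}{V(p)},\qquad \gamma_m=\inf_{n,\delta,c}\gamma_m(n,\delta,c).$$

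Throughout, $q$ is fixed and implied constants depend only on $q$. We write

$$\lambda=\frac q{1-q},\qquad \mu=2q-1,\qquad \eta=1-\delta,\qquad \zeta=\eta+c,\qquad p^*=\frac{c}{\mu(1-1/\lambda)},$$

and $\log$ denotes the logarithm to base $\lambda$. We also use the constants

$$\rho=\frac1{\sqrt5},\qquad u=\frac{\sqrt5-1}2,\qquad a_0=\frac{1+u^2}2=\frac1{1+\rho}.$$

## 3 Dynamic programming tools

The *level* $\ell_x^t$ of alternative $x$ is the number of good signals about it minus the number of bad signals, before period $t$. At level $\ell$ the belief is

$$p_x(\ell)=\frac{p_x\lambda^\ell}{1-p_x+p_x\lambda^\ell}.$$

We use the following gambler's ruin facts freely. If $\omega_x=0$, the level has drift $-\mu$ and $\lambda^{\ell}$ is a martingale. The level then reaches $h\ge0$ with probability $\lambda^{-h}$, and needs $D/\mu$ signals on average to fall by $D$. If $\omega_x=1$, the mirror statements hold. For either quality, the level reaches $h$ before $-1$ with probability at least $(1-1/\lambda)\lambda^{-h}$.

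For small $c$ and $\eta$, the prior $p^*$ is roughly where research breaks even. Researching until the level hits $-1$ costs about $c/\mu$, and uncovers a high quality alternative with probability $(1-1/\lambda)p_x$.

The first tool is a discounted form of Wald's identity. Given integers $D_x\ge1$, define

$$\psi_x(\ell)=p_x(\ell)-\frac c\mu\big(1-2p_x(\ell)\big)\ell,\qquad \phi_x(\ell)=\psi_x(\ell)-\psi_x(-D_x).$$

Then

$$p_x(\ell)-\phi_x(\ell)=\psi_x(-D_x)+\frac c\mu\big(1-2p_x(\ell)\big)\ell.\tag{1}$$

Let $\tau_x$ be the first period in which $x$ is researched, and let $S_t=\sum_{x:\tau_x<t}\phi_x(\ell_x^t)$.

**Lemma 3.1.** *Let $\sigma\le T$ be a stopping time, and let $\Pi$ be the plan's expected continuation payoff at $\sigma$. Then*

$$U(\pi,p)=\sum_x\phi_x(0)\,E[\delta^{\tau_x+1};\tau_x<\sigma]\;-\;\eta\,E\sum_{t<\sigma}\delta^t(S_t+c)\;+\;E[\delta^\sigma(\Pi-S_\sigma)].\tag{2}$$

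*Proof.* The quantity $\psi_x(\ell_x^t)$ is the conditional expectation of $\omega_x+(c/\mu)(2\omega_x-1)\ell_x^t$, so researching $x$ raises it by $c$ in expectation. Hence, for $t<\sigma$,

$$-c+\delta E_tS_{t+1}-S_t=\delta\sum_x\phi_x(0)1\{\tau_x=t\}-\eta(S_t+c).$$

Multiply by $\delta^t$ and sum, noting that $|S_t|$ grows at most linearly. □

We call the three terms of equation 2 the *margin*, the *holding cost* and the *final gain*.

For the second tool, partition the alternatives into groups. Let $G_i(v)$ be the optimal payoff when only group $i$ is available and the DM may retire at any time with a lump sum $v\ge0$. This function is convex, has slopes in $[0,1]$, and equals $v$ for $v\ge1$. So $G_i(v)=E\max\{\kappa_i,v\}$ for some random variable $\kappa_i\in[0,1]$. The top of its support is the *index* $I_i=\min\{v\ge0:G_i(v)=v\}$. Take the $\kappa_i$ to be independent.

**Lemma 3.2** (Whittle, 1980; Brown and Smith, 2013). *(i) For every $v\ge0$, the optimal payoff is at most*

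$$E\max_i\kappa_i\le v+\sum_i\big(G_i(v)-v\big).$$

*(ii) Suppose that in each state of each group one action is optimal for all $v<I_i$. Then the optimal payoff equals $E\max_i\kappa_i$. It is attained by taking that action in a group of highest index, and quitting when all indices are zero.*

For a single alternative with belief $p$ we write $G(p,v)$ and $I(p)$. Both are nondecreasing in $p$. Indeed, a rule mapping signals to actions earns $pu_1+(1-p)u_0$ with $u_0\le v$. If it earns more than $v$ at $p$, it therefore earns still more at a higher belief.

## 4 An example with many alternatives

Let $n\to\infty$, write $\nu=\log n$, and set

$$c=n^{-3},\qquad \delta=1-\frac1{n\nu}.\tag{3}$$

**Theorem 4.1.** *Let $c$ and $\delta$ be given by equation 3.*

*(i) If $m\le n^{o(1)}$, then $\gamma_m(n,\delta,c)\le1/\sqrt5+o(1)$. In particular, $\gamma_m\le1/\sqrt5$ for every $m$.*

*(ii) If $m\le n^b$ for a fixed $b\in(0,1)$, then $\gamma_m(n,\delta,c)\le1/(2-b)+o(1)$.*

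Take all $D_x=1$. For a prior $z=O(c)$ we have $\phi(0)=(1-1/\lambda)(z-p^*)+O(c^2)$. We can therefore pick $z=(1+o(1))p^*$ such that

$$\phi(0)=\bar s\equiv c\nu^2/n.$$

Let $p^j$ be the list whose first $j$ priors equal $z$ and whose remaining priors are zero. The proof rests on two lemmata. The first describes what a DM who knows $j$ can earn.

**Lemma 4.1.** *Uniformly for $n^{1/3}\le j\le n$, we have $V(p^j)\ge(c/\mu)(\log j-o(\nu))$. Moreover, $V(p^n)\ge(1-o(1))c\nu^2$.*

Now fix an $m$-sighted plan $\pi$ and run it on the full list $p^n$. Let $K$ be the number of alternatives it ever notices. For $m\le j<n$, let $\sigma_j$ be the period in which it notices $j+1$, and put

$$Y_j=E[\delta^{\sigma_j}S_{\sigma_j};\,K>j].$$

Before $\sigma_j$ the DM cannot distinguish $p^j$ from $p^n$, and $Y_j$ measures the reserve she holds when she can. The second lemma says that a reserve helps on a short list but is costly on the full list.

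**Lemma 4.2.** *There is a constant $C$ such that the following holds for large $n$. Every $Y_j$ is nonnegative. For $m\le j\le2n/\nu^2$ and $R\ge\max\{m,C\}$,*

$$U(\pi,p^j)\le\frac c\mu E\big[1\{K\le j\}\log K+1\{K>j\}\log R\big]+\frac{CY_j}R+O(c\log\nu).\tag{4}$$

*On the full list,*

$$U(\pi,p^n)\le\bar s\,EK-\eta\sum_{j=m}^{n-1}Y_j+O(c\nu).\tag{5}$$

*Proof of theorem 4.1.* We treat both parts together by assuming $m\le n^{b+o(1)}$ with $0\le b<1$. Let $a$ be a random variable in $[1/2,1]$ with essential infimum above $b$, and let $w>0$. Put $f(a)=\max\{b,1-a\}$, so that $f(a)\le a$.

Given $a$, let $M=\lfloor n^a/\nu^2\rfloor$ and draw $N$ uniformly from $\{M+1,\dots,2M\}$, independently of $K$. For large $n$,

$$\max\{m,n^{1/3}\}\le N\le 2n/\nu^2,\qquad \Pr(N=j)\le2/j,\qquad \log N=a\nu+o(\nu).$$

Lemma 4.1 gives

$$EV(p^N)+\frac w{\mu\nu}V(p^n)\ge\frac{c\nu}\mu\big(Ea+w-o(1)\big).\tag{6}$$

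Apply equation 4 with $R_j=m+n\nu^3/j$, for which $\log R_N\le f(a)\nu+o(\nu)$. Add $w/(\mu\nu)$ times equation 5. The coefficient of $Y_j$ is at most $2C/(n\nu^3)-w/(\mu n\nu^2)$, which is negative for large $n$. Hence

$$EU(\pi,p^N)+\frac w{\mu\nu}U(\pi,p^n)\le\frac{c\nu}\mu\Big(E\Big[1\{K\le N\}\frac{\log K}\nu+1\{K>N\}f(a)+\frac{wK}n\Big]+o(1)\Big).\tag{7}$$

Condition on $K$ and define $y$ by $K=2n^y/\nu^2$, so that $0\le(\log K)/\nu\le y$. If $a<y$, then $K>N$. If $K>N$, then $f(a)\le a\le y+o(1)$. Thus for $y\le1$, where $K/n=o(1)$, the conditional expectation in equation 7 is at most $g(y)+o(1)$, with

$$g(y)=y\Pr(a\ge y)+E[f(a);\,a<y].$$

For $y>1$ it is at most $Ef(a)+w$. Comparing equations 6 and 7,

$$\gamma_m(n,\delta,c)\le\frac{\max\{\sup_{0\le y\le1}g(y),\ Ef(a)+w\}}{Ea+w}+o(1).\tag{8}$$

For part (ii), take $a=1$ and $w=1-b$.

For part (i), take $b=0$ and $w=u$. Let $a\in[a_0,1]$ satisfy $\Pr(a\ge y)=Q(y)\equiv u/\sqrt{2y-1}$, so that $a$ has an atom of size $u$ at one. Then $g(y)=y$ on $[0,a_0]$, while $g'=Q+(2y-1)Q'=0$ on $[a_0,1]$. Also $Ef(a)+w=g(1)=a_0$ and $Ea=a_0+u(1-u)$. The ratio in equation 8 is

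$$\frac{a_0}{a_0+2u-u^2}=\frac{1+u^2}{1+4u-u^2}=\frac1{\sqrt5}.\qquad\square$$

The example does not depend on ties or zero priors. Replace the prior of alternative $x$ by $z-x\epsilon$ if it was $z$, and by $\epsilon/x$ if it was zero. For small $\epsilon$, alternatives are noticed at the same times up to $\sigma_j$. Payoffs are continuous in the priors, uniformly over maps from signals to actions, so the bounds persist.

They also persist under any deadline $\tau\ge n\nu^3$. Such a deadline lowers the optimal payoff by at most $\delta^\tau=o(c)$, by the proof of AM's corollary 3.1.

## 5 When the top alternatives suffice

Short sight is nearly harmless in two situations. The arguments for them also supply two components of the plan in section 6.

**Theorem 5.1.** *For every $\epsilon>0$ there is $m_0=m_0(\epsilon,q)$ such that $\gamma_m(n,\delta,c)\ge1-\epsilon$ if either (i) $m\min\{\zeta,1\}\ge m_0$, or (ii) $c=0$ and $m\ge m_0$.*

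In the example, $1/\zeta=n^{1+o(1)}$. By theorem 4.1(ii), condition (i) therefore cannot be weakened to $m\ge m_0\zeta^{-b}$ for any $b<1$.

The first lemma concerns discarding all but the $m$ best priors. Let $V_m=V(p_1,\dots,p_m)$ and

$$\theta(v)=\max\big\{\min\{\zeta,1\},\ (1-q)^{\lceil v/c\rceil}\big\},$$

omitting the second entry if $c=0$.

**Lemma 5.1.** *Let $1\le k\le m<n$ and $I=I(p_m)$.*

*(i) $V_m\ge v\big(1-(1-\theta(v))^m\big)$ for $0\le v\le I$.*

*(ii) $V_m\ge\big(1-1/k-(1-\theta(I))^{\lfloor m/k\rfloor}\big)V$.*

The second lemma concerns a plan that chooses only after strong evidence. Let $\zeta$ be small, put $L=\log(1/\zeta)$, and suppose $0<p_1\le1-\zeta$. Define a threshold $H$ by

$$\frac H{1-H}=\frac L\zeta\cdot\frac{p_1}{1-p_1}.$$

In the *certified problem*, an alternative's quality is revealed for free as soon as its belief is at least $H$, and only an alternative revealed to be of high quality may be chosen. Let $V^H$ be the optimal payoff in this problem.

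The *thorough plan* is the following 1-sighted plan for the original problem. Choose the top alternative if its belief is at least $H$. Otherwise, research it if its index in the certified problem is positive, and quit if not.

**Lemma 5.2.** *(i) From any state with no belief above $p_1$, the thorough plan earns at least $1-1/L$ times the certified value of that state.*

*(ii) $V\le V^H+O\big((c+\zeta V)L\big)$.*

*(iii) If $p_1\le cL^2$, then $V\le V^H+cL/\mu+O\big((c+\zeta V)\log L\big)$.*

**Corollary 5.1.** *For small $\zeta$, there is a 1-sighted plan that earns $(1-O(1/L))V$ whenever $p_1\ge cL^2$.*

*Proof.* If $p_1>1-\zeta$, choose at once. Otherwise use the thorough plan, and apply lemma 5.2(i) and (ii) with $cL\le V/L$. □

*Proof of theorem 5.1.* The case $n\le m$ is trivial. Part (i) follows from lemma 5.1(ii) with $k=\lceil2/\epsilon\rceil$. For part (ii), use corollary 5.1 when $\zeta$ is below a cutoff depending on $\epsilon$ and $q$, and part (i) when it is not. □

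## 6 A plan that attains the bound

We now show that, as $m$ grows, no problem is worse than the example.

**Theorem 6.1.** *For every $q\in(1/2,1)$, $\lim_{m\to\infty}\gamma_m=1/\sqrt5$.*

In this section $m\to\infty$, and estimates are uniform in $n,\delta,c,p$. The main case is

$$c>0,\qquad \zeta=o(1),\qquad c=o(V),\qquad p_1<cL^2.\tag{9}$$

Let $\Lambda=\lfloor L-10\log L\rfloor$. Call $x\le n$ *eligible* if $x<\lambda^\Lambda$ and $p_x\ge(1-1/x)p^*$. The eligible alternatives are $1,\dots,N$ for some $N\ge1$.

*Stage* $i\ge0$ consists of the labels in $[\lambda^i,\lambda^{i+1})$. Let $h=\lfloor\log(N+1)\rfloor$ be the stage of the first ineligible label. The list is *long* if $h=\Lambda$ and *short* if $h<\Lambda$.

Define the surplus of a prior $z$ by

$$s(z)=\max_{D\in\{0,1,\dots\}}\Big[z(1-\lambda^{-D})-\frac{cD}\mu\Big]=(1-1/\lambda)\sum_{j\ge0}(z\lambda^{-j}-p^*)^+.$$

This function is nondecreasing, 1-Lipschitz, and zero on $[0,p^*]$. For a long list, let $V'$ be the certified value of the alternatives after $N$. For a short list, let $V'=0$. Put

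$$A=V'+\sum_{x\le N}s(p_x),\qquad B=A+\frac{ch}\mu.$$

**Lemma 6.1.** *Under conditions 9, $V\le(1+o(1))B$.*

We construct a plan that earns the fraction $\rho$ of each part of $B$. Let $D_x$ be the least $D\ge1$ with $p_x(-D)\le(1-1/m)p^*$. To *test* $x$ is to research it until its level reaches $-D_x$ or $\lceil L\rceil$. In the latter case the test *passes*, and the DM chooses $x$ at once.

At the outset the DM draws $\alpha\in[a_0,1)\cup\{\infty\}$ with

$$\Pr(\alpha\ge y)=P(y)\equiv\rho\Big(\frac2{\sqrt{2y-1}}-1\Big),\qquad a_0\le y\le1.$$

Here $P(a_0)=1$ and $\Pr(\alpha=\infty)=P(1)=\rho$. Let $i^*=\lfloor\alpha\Lambda\rfloor$. She tests the eligible alternatives in order, subject to three rules.

1. *Reserves.* In stage $i\ne i^*$, let $b_i=\lfloor\min\{i-\sqrt i,\ \Lambda-i\}\rfloor$. If $b_i\ge1$, the first alternative of the stage to reach level $b_i$ becomes its reserve. Its test is suspended, and is completed just before she considers the first label at or above $\lambda^{i+2}$.

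2. *Settling.* In stage $i^*$, the first alternative of the stage to reach level $\lfloor i^*-\sqrt{i^*}\rfloor$ becomes the candidate. She suspends its test, completes the test of the previous stage's reserve if there is one, and chooses the candidate. If no candidate appears, she carries on.

3. *End of the list.* On reaching label $N+1$ in a short list, she completes the test of any stage $h$ reserve. She then chooses the stage $h-1$ reserve, or quits if there is none. In a long list, she completes all suspended tests and switches to the thorough plan.

This plan is $m$-sighted. When the DM considers a label $x>m$, all earlier alternatives except at most two reserves have beliefs at most $(1-1/m)p^*$. If $x$ is eligible, it therefore ranks among the top three. If it has not been noticed, she knows that it is ineligible.

**Lemma 6.2.** *Under conditions 9, the plan earns at least*

$$(1-o(1))\rho A+\frac{c\Lambda}\mu\,e(h/\Lambda)-O\big(c(1+\sqrt h)\big),$$

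*where $e(y)=E[\alpha;\,\alpha<y]+\Pr(\alpha\ge y)\min\{y,1-y\}$.*

*Proof of theorem 6.1.* By theorem 4.1, it suffices to earn $(\rho-o(1))V$. By theorem 5.1 we may assume $c>0$, $n>m$ and $\zeta<m^{-1/2}$. Let $\xi=\lceil\ln\ln m\rceil$. The DM can distinguish the following cases from the top $m$ priors.

If $I(p_m)\le\xi c$, she follows the optimal plan for the top $m$ alternatives. By lemma 5.1(ii) with $k=\lfloor\sqrt m\rfloor$, this earns $(1-o(1))V$.

Otherwise lemma 5.1(i) gives $V\ge(1-o(1))\xi c$, so $c=o(V)$. If $p_1\ge cL^2$, corollary 5.1 applies. In the remaining case conditions 9 hold, and she uses the plan above.

For $y\le a_0$ we have $e(y)=\min\{y,1-y\}\ge\rho y$, with equality at $a_0$. On $[a_0,1]$,

$$e'(y)=-(2y-1)P'(y)-P(y)=\rho.$$

Thus $e(y)\ge\rho y$ on $[0,1]$. Lemma 6.1 gives $c=o(B)$, and hence $c\sqrt h\le\sqrt{cB}=o(B)$. By lemmata 6.2 and 6.1, the plan earns at least $(\rho-o(1))B\ge(\rho-o(1))V$. □

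## 7 Conclusions

AM found that beliefs about the third best alternative can change the optimal decision. With no deadline, the influence of lower ranked beliefs does not fade at any fixed depth. In the worst case, a DM who keeps a fixed number of alternatives in view secures at most $1/\sqrt5$ of the optimal payoff. For given signal precision, she can come arbitrarily close to that fraction if the number is large.

Two questions remain. One is the value of $\gamma_m$ for small $m$, and in particular whether three alternatives in view already secure $1/\sqrt5$. The other is how much more is lost by stationary plans that depend only on the top $m$ beliefs.

## Appendix: Additional proofs

**Proof of lemma 3.2:**

Let $\Phi=E\max_j\kappa_j$, viewed as a function of the state. Then $\Phi=EG_i(Z_i)$, where $Z_i=\max_{j\ne i}\kappa_j$, or zero if there is no other group. Acting on group $i$ leaves the law of $Z_i$ unchanged. Averaging the Bellman inequalities for $G_i(v)$ over $v=Z_i$ shows that $\Phi$ satisfies the Bellman inequality for every action. This proves (i).

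If $i$ has the highest index and $I_i>0$, then $Z_i\le I_i$. The action in (ii) is optimal for every $v\le I_i$, by continuity at $I_i$, so its inequality is an equality. If all indices are zero, then $\Phi=0$. This proves (ii). The argument applies equally to the certified problem. □

**Proof of lemma 4.1:**

Write $z(\ell)$ for the belief at level $\ell$. Fix $1\le h\le\lceil2\nu\rceil$, so that $z(h)=O(1/n)$. Research one alternative until its level is $-1$ or $h$, and choose it in the second case. Let $X$ be the payoff of this trial. Let $F_+$ and $F$ be the discounted probabilities of ending at $h$ and at $-1$.

The trial lasts $O(1)$ periods in expectation, so $F=1-F_+-O(\eta)$. During it $\phi(\ell)\le z(\ell)$, and the expected sum of the beliefs is at most $zh/\mu$. The holding cost is thus $O(\eta c\nu)=o(\bar s)$. Equations 1 and 2 give

$$X\ge(1-o(1))\big(\bar s+F_+\,ch/\mu\big).$$

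Repeating the trial down the list shows that $V(p^j)\ge X(1+F+\dots+F^{j-1})$.

With $h=\lfloor\log(j/\nu)\rfloor$ we have $F_+\ge(1-1/\lambda)\nu/j-O(\eta)$. Then $\eta=o(F_+)$ and $F^j\to0$, which gives the first claim. With $h=\lceil2\nu\rceil$ we have $F_+=O(n^{-2})$ and $F^n\to1$, which gives the second. □

**Proof of lemma 4.2:**

*Step 1: the shape of $\phi$.* Beliefs are a martingale and $\phi$ has positive drift, so the points $(z(\ell),\phi(\ell))$ lie on a convex curve. We have $\phi(-1)=0$, $\phi(0)=\bar s$, and

$$\phi(1)=\frac c\mu\big(\lambda-1+o(1)\big),\qquad \phi(-2)=\frac c\mu\big(1-1/\lambda+o(1)\big).$$

By convexity $\phi\ge0$, and there is a constant $C$ such that $|z(\ell)-z(-1)|\le C\phi(\ell)$ for all $\ell\ne0$. In particular $S_t\ge0$ and $Y_j\ge0$.

*Step 2: noticing.* On the full list, the alternatives ranked above the first unnoticed one are exactly the noticed ones at levels $\ge0$. So new alternatives are noticed one at a time, in order, each just after some alternative falls from level $0$ to $-1$.

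It follows that at $\sigma_j$ fewer than $m$ of the first $j$ alternatives are at level zero, and that $S_{\sigma_j}\le S_{\sigma_j-1}$. The periods $\sigma_j-1$ are distinct and precede $T$, so

$$\sum_jY_j\le E\sum_{t<T}\delta^tS_t.\tag{10}$$

*Step 3: the value when the list ends.* Put $\tilde\phi(\ell)=\phi(\ell)+(z(\ell)-z(-1))/R$. It is nonnegative by step 1, and it has drift $c$. By equation 1,

$$z(\ell)-\tilde\phi(\ell)=\frac c\mu\big(1-2z(\ell)\big)\ell-\frac{z(\ell)}R+O(c).$$

The first term on the right is positive only if $\ell>0$ and $z(\ell)<1/2$. In that case $z(\ell)\ge z\lambda^\ell/2$. Maximizing over $\ell$ bounds the whole expression by a positive number $v=(c/\mu)\log R+O(c)$.

Hence $v+\sum_{x\le j}\tilde\phi(\ell_x)$ satisfies every Bellman inequality on the list $p^j$, and so bounds the optimal continuation payoff. At $\sigma_j$, steps 1 and 2 give

$$\Pi-S_{\sigma_j}\le v+\frac{CS_{\sigma_j}}R+m\Big(\bar s+\frac zR\Big)=\frac c\mu\log R+\frac{CS_{\sigma_j}}R+O(c).\tag{11}$$

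*Step 4: the gain from choosing.* Suppose $x\le K$ is chosen at level $\ell$. Since $S_T\ge\phi(\ell)-\bar s$, equation 1 gives

$$z(\ell)-S_T\le\frac c\mu\big(1-z(\ell)\big)\ell^++O(c).$$

Draw all signals in advance, and let $M_x$ be the highest level along the infinite signal sequence of $x$. Let $Z$ be the maximum of $(M_x-\log x)^+$ over the low quality alternatives, or zero if there are none. Then $\Pr(Z>y)\le\lambda^{-y}\sum_{x\le n}1/x$, so $EZ=O(\log\nu)$.

Now $(1-z(\ell))\ell^+$ is the conditional expectation at $T$ of $(1-\omega_x)\ell^+$, which is at most $\log K+Z$. So for every event $\mathcal E$ determined by the history at $T$,

$$E[\delta^T(\Pi-S_T);\mathcal E]\le\frac c\mu E[\log K;\mathcal E]+O(c\log\nu).\tag{12}$$

*Step 5: conclusion.* Couple the runs on $p^j$ and $p^n$, which agree before $\sigma_j$. Apply equation 2 on $p^j$ with $\sigma=\min\{T,\sigma_j\}$. The margin is at most $j\bar s\le2c$ and the holding cost is nonnegative. Equations 11 and 12 then give equation 4. Applying equation 2 on $p^n$ with $\sigma=T$, together with equations 10 and 12, gives equation 5. □

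The remaining proofs use some facts about a single alternative.

**Lemma A.1.** *(i) If $G(p,v)>v$, an optimal stationary rule has $F\equiv E[\delta^T;\text{retire}]\le1-\theta(v)$.*

*(ii) There is a constant $C'\ge1$ such that, for $c>0$, $p\le1/2$, $0<\beta\le1$ and $v=(c/\mu)\log(1/\beta)+C'c$,*

$$G(p,v)-v\le s\big(p+2p(\beta+p)\big).$$

*Proof.* (i) If the rule chooses at once, then $F=0$. Otherwise $\Delta\equiv E\sum_{t<T}\delta^t\ge1$. From $v<G\le E[\delta^T;\text{choose}]-c\Delta+v$ we get

$$1-F=\eta\Delta+E[\delta^T;\text{choose}]\ge\zeta.$$

Now let $c>0$. By monotonicity of $G$, the rule retires only at negative levels. From level $\lceil v/c\rceil$, any path to retirement costs more in discounted fees than retirement pays. Research at that level is therefore worse than choosing. So the rule chooses whenever the first $\lceil v/c\rceil$ signals are good, which has probability at least $(1-q)^{\lceil v/c\rceil}$.

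(ii) We may assume $G(p,v)>v$. At any belief at most $c$, research is strictly worse than retiring and choosing is no better. Hence $p>c$. By part (i)'s argument, the level stays in a bounded interval and the rule retires only at negative levels. Continuation values are nonnegative, so removing discounting can only raise the rule's payoff. Let $o=p/(1-p)$, and let subscripts denote the quality. Then

$$G(p,v)-v\le o\Pr\nolimits_1(\text{choose})-v\Pr\nolimits_0(\text{choose})-cE_0T.$$

Let $\ell$ be the final level. We have $\Pr_1(\text{retire})=E_0[\lambda^\ell;\text{retire}]$, $E_0\lambda^\ell=1$ and $E_0T=-E_0\ell/\mu$. Add $\beta oE_0(1-\lambda^\ell)=0$, and write $o'=(1+\beta)o$. The right side becomes

$$E_0\Big[o'(1-\lambda^\ell)+\frac{c\ell}\mu;\ \text{retire}\Big]+E_0\Big[o'+\frac{c\ell}\mu-\beta o\lambda^\ell-v;\ \text{choose}\Big].$$

The first integrand is at most $s(o')$. So is the second when $C'$ is large, because

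$$\frac{c\ell}\mu-\beta o\lambda^\ell\le\frac c\mu\log\frac c{\beta o}+O(c),\qquad o'\le s(o')+\frac c\mu\log\frac oc+O(c).$$

The last inequality takes $D=\lceil\log(o/c)\rceil$ in the definition of $s$. Finally, $o'\le p+2p(\beta+p)$. □

**Proof of lemma 5.1:**

Take any $r$ of the top $m$ alternatives and any $v<I$. Run their optimal rules for lump sum $v$ in turn, moving to the next alternative instead of retiring. Each rule earns $G-vF\ge v(1-F)$ before moving on. By lemma A.1(i), these alternatives are together worth at least $v(1-(1-\theta(v))^r)$. This extends to $v=I$ because $\theta$ is nonincreasing. Taking $r=m$ proves (i).

For (ii), treat the top $m$ alternatives as one group, with value $\bar G$ at lump sum $I$. All other indices are at most $I$, so lemma 3.2 gives $V\le\bar G$. Split the group into $k$ blocks of size at least $\lfloor m/k\rfloor$. Under a plan attaining $\bar G$, some block contributes at most $\bar G/k$ in expected discounted prizes minus fees.

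Set that block aside. Follow the plan with simulated copies of its members, idling when a copy is researched and quitting when a copy is chosen. When the plan retires, explore the real block. This earns at least

$$\bar G-\bar G/k-I(1-\theta(I))^{\lfloor m/k\rfloor}.$$

Idling and randomization cannot raise the optimal payoff $V_m$, and $I\le\bar G$. The claim follows. □

**Proof of lemma 5.2:**

A plan with discounted duration $\Delta=E\sum_{t<T}\delta^t$ earns at most $E\delta^T-c\Delta=1-\zeta\Delta$. So optimal plans, in either problem, have $\Delta\le1/\zeta$.

(i) The certified problem satisfies the condition of lemma 3.2(ii). Its one-alternative values $G^H(p,v)$ are nondecreasing in $p<H$. This follows as in section 3, since a higher belief is certified no later along any signal sequence. Hence the certified index is nondecreasing in the belief, and $V^H$ is nondecreasing in each belief.

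The thorough plan therefore agrees with an optimal certified plan until some belief reaches $H$. It falls short only if that alternative has low quality, and it then forgoes the certified value of the others. An alternative loses the lead only below the belief at which it took the lead. So the others are at or below their starting beliefs, and their certified value is at most that of the starting state.

A low quality alternative, once first researched, reaches $H$ with probability at most $\zeta/L$. The discounted probability of falling short is thus at most

$$\frac\zeta L\sum_xE[\delta^{\tau_x};\tau_x<T]\le\frac{\zeta\Delta}L\le\frac1L.$$

(ii) and (iii). In the certified problem, imitate an optimal plan for the original problem, ignoring revelations. Let $\hat\omega$ and $\hat o$ be the quality and the signal-based odds of the alternative it would choose. Then

$$E[\delta^T\hat\omega]=V+c\Delta\le V+c/\zeta,\qquad E[\delta^T/\hat o;\ \hat\omega=1]\le1.$$

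Instead of choosing, research that alternative until it has been revealed or has fallen $\lceil L\rceil$ levels. Choose it if it is revealed to be of high quality, and quit otherwise.

If $\hat\omega=0$, the extra fees are at most $c\lceil L\rceil/\mu$ in expectation. If $\hat\omega=1$, the prize is lost with probability at most $\zeta$. In that case the extra research also takes at most $(1+\log^+(o_H/\hat o))/\mu$ periods on average, where $o_H=H/(1-H)$, and each period costs at most $\zeta$ in fees and delay.

For any $r\ge0$ we have $\log^+y\le r+y\lambda^{-r}/\ln\lambda$. Therefore

$$V-V^H\le\frac{cL}\mu+O\Big((1+r)(c+\zeta V)+\frac{Lp_1}{1-p_1}\lambda^{-r}\Big).$$

For (ii), take $r=2L$ and use $p_1/(1-p_1)\le V/\zeta$. For (iii), take $r=3\log L$. □

**Proof of lemma 6.1:**

We use $N<\lambda^\Lambda\le\zeta^{-1}L^{-10}$ and $p_1<cL^2\le\zeta L^2$.

Suppose the list is short. Apply lemma A.1(ii) with $\beta=c/((N+1)V)$. For $x>N$ we have $p_x<(1-1/(N+1))p^*$ and $\beta+p_x=o(1/(N+1))$, so $G(p_x,v)=v$. Also $\sum_{x\le N}p_x(\beta+p_x)=O(c)$, since $p_1\le V$. Lemma 3.2 gives

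$$V\le A+\frac c\mu\log(N+1)+\frac c\mu\log\frac Vc+O(c)=B+o(V).$$

Suppose the list is long. Lemma 3.2 gives $V^H\le V'+\sum_{x\le N}G^H(p_x,0)$. A rule attaining $G^H(p_x,0)$ has discounted duration at most $p_x/c\le L^2$. It reaches $H$ with probability at most $p_x+\zeta/L$. Run it in the original problem with lump sum $v$, choosing at $H$ and retiring instead of quitting below $H$. This shows that

$$G^H(p_x,0)\le G(p_x,v)-v+O(v\zeta L^2).$$

Lemma A.1(ii) with $\beta=\zeta$, for which $v=O(cL)$, yields $G^H(p_x,0)\le s(p_x)+O(c\zeta L^4)$. Hence $V^H\le A+o(c)$. Now apply lemma 5.2(iii), noting that $h=\Lambda=L-O(\log L)$. □

**Proof of lemma 6.2:**

Draw all signals in advance, so that every eligible test has an outcome and a length whether or not it is carried out. Since $D_x=O(L)$, each test has the following properties.

- It passes with probability at most $p_x+\zeta=O(\zeta L^2)$.
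- It lasts $O(L)$ periods in expectation, from any of its levels.
- The expected sum of beliefs during it is $O(p_xL)=O(cL^3)$.
- Throughout it, $\phi_x(\ell)\le p_x(\ell)+O(cL)$.

Apply equation 2, with $\sigma$ the period in which the DM chooses, quits or switches to the thorough plan. Since $N\le\zeta^{-1}L^{-10}$, for every value of $\alpha$,

$$\Pr(\text{some test passes})+E[1-\delta^\sigma]=O(L^{-8}).\tag{13}$$

*The margin.* From the definition of $\phi_x$,

$$\phi_x(0)\ge(1-1/\lambda)\sum_{0\le j<D_x}(p_x\lambda^{-j}-p^*)-2p_x^2.$$

This sum contains every positive term of $s(p_x)$. The term $j=0$ is at least $-p^*/N$, because $p_x\ge p_N$. For $1\le j<D_x$ we have $p_x\lambda^{-j}\ge(1-o(1))p^*$. So at most one of these later terms is negative. It is then $o(c)$ in size, and $s(p_x)$ is at least a constant times $c$. Thus

$$\phi_x(0)\ge(1-o(1))s(p_x)-p^*/N-2p_x^2.$$

The margin is therefore at least $-O(c)$ for every $\alpha$. For $\alpha=\infty$, equation 13 shows that it is at least $(1-o(1))\sum_{x\le N}s(p_x)-O(c)$.

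*The holding cost.* Running tests contribute at most $\eta N\cdot O(cL^3)=o(c)$.

The stage $i$ reserve has $\phi_x\le O(cL^2\lambda^{\Lambda-i})$. It is held only during tests from stages up to $i+1$, whose total expected length is $O(\lambda^iL)$. It contributes $O(cL^{-7})$, and there are at most $L$ stages.

The candidate has $\phi_x\le O(cL^2\lambda^{i^*})$ and is held for $O(L)$ periods in expectation, so it too contributes $O(cL^{-7})$. The holding cost is at most $o(c)$ in all.

*The final gain when a test passes.* By equation 1, $\Pi-S_\sigma$ is then at least $-O(cL)$ minus the values $\phi_x$ of the suspended alternatives. By equation 13, the first part has expectation $-o(c)$.

Some test from stages up to $i+1$ passes with probability $O(\lambda^i\zeta L^2)$. So the stage $i$ reserve accounts for an expected loss of $O(cL^{-6})$.

The candidate is lost only if the reserve of stage $i^*-1$ passes. That reserve resumes from a level $b\le\Lambda-i^*+1$, and so passes with conditional probability $O(\zeta L^2\lambda^b)$. This expected loss is also $O(cL^{-6})$. Altogether, passes contribute at least $-o(c)$.

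*The final gain otherwise.* All tests that were begun have then failed, except that of the alternative chosen. If the DM quits, the gain is zero. If she switches plans, it is at least $(1-1/L)V'$ by lemma 5.2(i). If she chooses at a level $0\le\ell\le\Lambda$, the belief is $O(L^{-8})$. By equation 1, the gain is then nonnegative and at least $c\ell/\mu-o(c)$.

A stage $i<h$ has at least $(\lambda-1)\lambda^i-1$ members, all eligible. Each test in it reaches level $\lfloor i-\sqrt i\rfloor$ with probability at least $(1-1/\lambda)\lambda^{\sqrt i-i}$, independently. So none does with probability $O(1/(1+i))$. Combining this with equation 13 gives three bounds.

- If $i^*<h$, which is equivalent to $\alpha<h/\Lambda$, a candidate appears with probability $1-O(1/\Lambda)$. The expected gain is at least $c\alpha\Lambda/\mu-O(c(1+\sqrt h))$.
- If $i^*\ge h$ and the list is short, then with probability $1-O(1/(1+h))$ she chooses the stage $h-1$ reserve or a stage $h$ candidate. The expected gain is at least $(c/\mu)\min\{h,\Lambda-h\}-O(c(1+\sqrt h))$.
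- If $i^*\ge h$ and the list is long, then $\alpha=\infty$ and $\min\{h,\Lambda-h\}=0$. The expected gain is at least $(1-o(1))V'$.

Adding the three terms of equation 2 and averaging over $\alpha$, with $\Pr(\alpha=\infty)=\rho$, proves the lemma. □
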